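# Lower bounds for sufficient-decrease methods in minimax control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast descent methods can solve time-discretized minimax control problems with linear dynamics and convex cost. The methods considered linearize the cost along the whole trajectory only at their iterates, and their steps all satisfy a Cauchy decrease condition or all satisfy a ratio test. Directions, memory, randomization and line searches are arbitrary. If the cost has a Lipschitz gradient, and the dimension and horizon may grow, the best worst-case error after $Q$ linearizations and searches is of order $1/Q$, while $1/Q^2$ is attainable without these tests. For a $\nu$-Hölder gradient and the Cauchy condition, the order is $Q^{-\nu}$. A three-state example shows that no choice of regularization parameters and Armijo steps in $[0,1]$ improves the order $1/Q$ for the method of Gianatti, Aragone, Lotito and Parente.

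*Keywords:* Minimax control problems, Descent methods, Lower complexity bounds, Maratos effect

---

## 1. Introduction

We deal with the minimization of the largest value that a convex function takes along the trajectory of a linear control system. Gianatti, Aragone, Lotito and Parente [1] discretize this problem in time and solve it by a linearization method ([2], [3]). Each iteration linearizes the cost at all the nodes, adds a quadratic term with parameter $\rho$, and performs an Armijo search. They prove convergence without a rate, and suggest that a second order analysis could indicate how to choose $\rho$ so as to make the method more efficient.

A large improvement seems possible at first sight. With the same linearizations, Nesterov's minimax scheme [4, Section 2.3] has error $O(Q^{-2})$ after $Q$ steps when the gradient is Lipschitz continuous. For a $\nu$-Hölder gradient the accelerated order is $Q^{-(1+3\nu)/2}$ ([5], [6]), which is also the order of the classical lower bounds ([7], [8]). Moreover, in unconstrained smooth minimization descent is compatible with acceleration: the method of [9] has error $O(Q^{-2})$, although between two gradient evaluations it always obtains the decrease of a gradient step. For nonsmooth merit functions, descent tests are known to destroy local superlinear convergence ([10], [11]). These are the closest results to ours that we know of, but they concern particular algorithms near a solution.

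We prove that in minimax problems each of two usual descent tests excludes global acceleration, however the directions are computed, provided that complete linearizations are made only at the iterates. For these methods, over problems of arbitrary dimension and horizon, the lower bound rises from $Q^{-2}$ to $Q^{-1}$ (Theorem 4.1). The subproblem of [1] with constant $\rho$ attains this order (Theorem 4.2). Armijo steps with very small $\rho$ need not satisfy the tests with a fixed constant, so we treat them separately, on a system with three states (Theorem 5.1).

The proof hides a chain of curved constraints among many affine ones. A method learns about the chain by violating it, and the descent test limits the total violation. Hiding a chain in randomly chosen components is an idea of [12] and [13], where the purpose is to charge for each component examined. Here all the components are examined at once.

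## 2. The Minimax Problem

### 2.1. Main Assumptions

The state equation is

$$\dot y(t)=A(t)y(t)+B(t)u(t)+C(t),\quad t\in[0,T],\qquad y(0)=x\in\mathbb R^r,$$

with $u(t)$ in a compact convex set $U\subset\mathbb R^m$, and the cost is $\max_t f(y(t))$. For $h=T/N$, $t_n=nh$ and $u\in\mathcal U^h:=U^N$, let

$$y_u^{n+1}=y_u^n+h\big(A(t_n)y_u^n+B(t_n)u^n+C(t_n)\big),\qquad y_u^0=x,$$

and

$$J^h(u):=\max_{0\le n\le N}f(y_u^n),\qquad V^h:=\min_{\mathcal U^h}J^h,\qquad e(u):=J^h(u)-V^h.$$

We write $|\cdot|$ for the Euclidean norm and $\|v\|^2:=h\sum_n|v^n|^2$. The factor $h$ is absent in [1]; it only rescales $\rho$.

For $\nu\in(0,1]$, let $\mathcal P_\nu$ be the class of discrete problems with $0\in U$ that satisfy the following assumptions.

**(H1)** $A$, $B$ and $C$ are Lipschitz continuous.

**(H2)** $f$ is convex, Lipschitz continuous and of class $C^1$.

**(H3)** $|\nabla f(y)-\nabla f(y')|\le|y-y'|^\nu$ for all $y,y'$, and $\max_n|y_u^n-y_{u'}^n|\le\|u-u'\|$ for all $u,u'\in\mathcal U^h$.

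**(H4)** $e(0)\le1$, and some minimizer $u^*$ satisfies $\|u^*\|\le2$.

The first two are the assumptions of [1]. The other two normalize the only constants that enter the upper bounds of Section 4.2.

### 2.2. Descent Conditions

For $v\in\mathcal U^h_u:=\mathcal U^h-u$, the variation of the cost predicted by the linearization at $u$ is

$$\Delta_u(v):=\max_{0\le n\le N}\big\{f(y_u^n)-J^h(u)+\langle\nabla f(y_u^n),y_{u+v}^n-y_u^n\rangle\big\}.$$

This function is convex and vanishes at $0$. By **(H2)** and **(H3)**,

$$\Delta_u(v)\le J^h(u+v)-J^h(u)\le\Delta_u(v)+\tfrac1{1+\nu}\|v\|^{1+\nu}.\tag{2.1}$$

As in [1], let $\theta_\rho(u)$ and $\eta_\rho(u)$ be the minimum and the minimizer of $\Delta_u(v)+\frac\rho2\|v\|^2$ over $\mathcal U^h_u$.

More generally, suppose that $H$ is positive semidefinite and that $\eta$ minimizes $\Delta_u(v)+\frac12\langle Hv,v\rangle$, with value $\theta$, over a convex subset of $\mathcal U_u^h$ containing $0$. Comparing $\eta$ with $t\eta$ and letting $t\uparrow1$, we obtain

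$$\Delta_u(\eta)\le-\langle H\eta,\eta\rangle,\qquad\Delta_u(\eta)\le\theta\le\tfrac12\Delta_u(\eta)\le0.\tag{2.2}$$

**Definition 2.1.** *A method knows all the data except $f$. It makes adaptive, possibly randomized, requests of two kinds.*

- *A **linearization** at $u\in\mathcal U^h$ returns $f$ and all its existing derivatives at $y_u^0,\dots,y_u^N$.*
- *A **search** in a linear subspace $W$ of dimension at most $d$ returns, at every point of $W\cap\mathcal U^h$, the value of $J^h$ and its derivatives in all admissible directions.*

*The first request is a linearization at $u_1=0$. The successive points of linearization $u_1,u_2,\dots$ are the **iterates**. Finally, the method returns any control $\hat u\in\mathcal U^h$.*

For $d\ge2$, a complete line search, exact or not, counts as one request. Given $\alpha\in(0,1)$ and $\rho>0$, we consider the Cauchy decrease condition and the ratio test:

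**(D1)** $J^h(u_{k+1})\le J^h(u_k)+\alpha\,\theta_\rho(u_k)$ for all $k$.

**(D2)** $J^h(u_{k+1})\le J^h(u_k)+\alpha\,\Delta_{u_k}(u_{k+1}-u_k)$ for all $k$.

Each of them makes $J^h(u_k)$ nonincreasing. For **(D2)**, note that (2.1) and $\alpha<1$ force $\Delta_{u_k}(u_{k+1}-u_k)\le0$.

**Remark 2.1.** Let $\nu=1$. By (2.1), every step $\lambda\le\min\{1,\rho\}$ along $\eta_\rho(u)$ decreases the cost by at least $\lambda|\theta_\rho(u)|$. Hence the method of [1], with Armijo parameters $\alpha_0$ and $\beta$, satisfies **(D1)** with $\alpha=\alpha_0\beta\min\{1,\rho\}$. So does any method that decreases the cost at least as much at each iteration.

Armijo's rule based on the directional derivative gives **(D2)** for arbitrary directions, because $J^{h\prime}(u;v)\le\Delta_u(v)$. By (2.2), trust region methods that minimize $\Delta_u$ plus a convex quadratic form, and use the usual acceptance ratio, also satisfy **(D2)**. No bound on their matrices is needed.

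## 3. The Discrete-Time Test Problems

### 3.1. Realization of a Finite Maximum

We first turn a maximum of finitely many functions into a control problem with the same linearizations. Throughout the constructions, $1/h$ is an arbitrary positive integer. Let $b(t):=\max\{0,1-|t-1|\}$ and

$$Lu:=h\sum_nb(t_n)u^n.$$

If a continuous piecewise affine function has integer knots and vanishes at both ends of an interval with integer endpoints, its Euler sum there equals its integral. In particular $h\sum_nb(t_n)=1$, so $Lu\in U$.

**Proposition 3.1.** *Let $0\in U$, and let $\phi_0,\dots,\phi_M:\mathbb R^m\to\mathbb R$ be convex, $\Gamma$-Lipschitz and of class $C^1$, with $\phi_j(0)=0$ and $|\nabla\phi_j(w)-\nabla\phi_j(w')|\le\frac12|w-w'|^\nu$. There is a problem with $m+2$ states ($m+1$ if $M=1$) satisfying **(H1)**–**(H3)** such that, for $u\in\mathcal U^h$ and $v\in\mathcal U_u^h$,*

$$J^h(u)=\max_j\phi_j(Lu),\qquad J^h(u)+\Delta_u(v)=\max_j\{\phi_j(Lu)+\langle\nabla\phi_j(Lu),Lv\rangle\}.\tag{3.1}$$

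*The dynamics and the horizon depend only on $U,M,\Gamma,\nu$. Moreover, $A=0$, the functions $B$ and $C$ are $1$-Lipschitz and bounded by $1$, and $f$ is $(\Gamma+1)$-Lipschitz.*

*Proof.* Take equally spaced unit vectors $a_0,\dots,a_M$ in $\mathbb R^2$, or $\pm1\in\mathbb R$ if $M=1$. Let $\Sigma$ be the unit simplex of $\mathbb R^{M+1}$. For $y=(w,\tau)$, we define a smoothed maximum as in [14],

$$f(y):=\max_{\pi\in\Sigma}\Big\{\sum_j\pi_jc_j(y)+\frac\mu2(1-|\pi|^2)\Big\}-R,\qquad c_j(y):=\phi_j(w)+\langle a_j,\tau\rangle.\tag{3.2}$$

This function is convex. The maximizer $\pi(y)$ is the projection of $c(y)/\mu$ on $\Sigma$, and $\nabla f=\sum_j\pi_j\nabla c_j$. Thus $|\nabla f|\le\Gamma_1:=\Gamma+1$, and

$$|\nabla f(y)-\nabla f(y')|\le\tfrac12|y-y'|^\nu+\Gamma_1\min\Big\{2,\frac{(M+1)\Gamma_1}{\mu}|y-y'|\Big\}.$$

Since $\min\{2,t\}\le2t^\nu$, the choice $\mu=(M+1)\Gamma_1(4\Gamma_1)^{1/\nu}$ gives the first part of **(H3)**.

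The number $\Lambda:=3\Gamma\max_U|w|$ bounds on $U$ the absolute values of the $\phi_j$ and of their linearizations at points of $U$. Put $\chi:=\min\{1,1-\max_{i\ne j}\langle a_i,a_j\rangle\}$ and choose an integer $R>(4\Lambda+2\mu)/\chi$. For $w\in U$ we have two facts.

(a) If $|\tau|\le R/2$, then $f(w,\tau)\le\Lambda+\mu/2-R/2<-\Lambda$.

(b) If $\tau=ta_j$ with $R/2\le t\le R$, then $c_j>c_i+\mu$ for all $i\ne j$. Hence $\pi$ is the $j$-th vertex of $\Sigma$, so $f=\phi_j(w)+t-R$ and $\nabla_wf=\nabla\phi_j(w)$.

Let $y(0)=0$ and $\dot w=b(t)u$. Set $\dot\tau=0$ on $[0,2]$. For each $j$ in turn, append two intervals of length $R+1$. On the first one $\dot\tau=\omega(t)a_j$ and on the second one $\dot\tau=-\omega(t)a_j$, where $\omega(t)$ is the minimum of $1$ and the distance from $t$ to the ends of the interval.

The Euler states $\tau^n$ do not depend on $u$, lie on the segments $[0,Ra_j]$, and visit every $Ra_j$. Also $w_u^n=h\sum_{i<n}b(t_i)u^i$ belongs to $U$, and equals $Lu$ for $t_n\ge2$. Since $h\sum_nb(t_n)^2\le1$, the second part of **(H3)** holds.

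By (a) and convexity, the nodes with $|\tau^n|\le R/2$ contribute less than $-\Lambda$ to both $J^h(u)$ and $J^h(u)+\Delta_u(v)$. Applying (b) to the other nodes gives (3.1). □

### 3.2. Description of the Test Problems

Fix $\alpha,\rho,\nu$ and integers $M>K\ge1$. Let $s:=1/K$ and $\ell\in\{s,1\}$. We will use $\ell=s$ for **(D1)** and $\ell=1$ for **(D2)**. Define the convex function $\psi$ by

$$\psi(t)=0\quad(t\le0),\qquad\psi'(t)=\tfrac12\min\{t,\ell\}^\nu\quad(t\ge0),\tag{3.3}$$

and the constants

$$\kappa:=\psi'(s)=\frac{s^\nu}2,\qquad\gamma:=\frac{\alpha\kappa}{12},\qquad g:=\gamma+2\sqrt{\rho\gamma},\qquad G:=\sqrt K\,(\psi(1)+g).$$

The control set is

$$U:=\{(\xi,z)\in\mathbb R\times\mathbb R^M:\ 0\le\xi\le1,\ z\ge0,\ |z|\le1\}.$$

For an injection $\sigma:\{1,\dots,K\}\to\{1,\dots,M\}$ and $0\le p\le K$, let $\phi_0(\xi,z):=-\gamma\xi$ and, for $j\ge1$,

$$\phi_j(\xi,z):=-\gamma\xi-Gz_j+\begin{cases}\psi(\xi-is)&\text{if }j=\sigma(i)\text{ with }i\le p,\\0&\text{otherwise.}\end{cases}$$

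Proposition 3.1, with $\Gamma=G+1$, gives a problem $\Pi_{\sigma,p}$ that depends on $\sigma$ only through $\sigma(1),\dots,\sigma(p)$. All these problems have the same dynamics.

Unless otherwise stated, the notation refers to $\Pi_\sigma:=\Pi_{\sigma,K}$. We write $Lu=(\xi(u),z(u))$, and we define the *violation*

$$D(u):=J^h(u)+\gamma\xi(u)\ge0.$$

**Proposition 3.2.** *The problem $\Pi_\sigma$ belongs to $\mathcal P_\nu$, with $J^h(0)=0$ and $V^h=-\gamma$. If $J^h(u)\le0$, then*

$$D(u)\le\gamma\qquad\text{and}\qquad\theta_\rho(u)\le-\tfrac12D(u).\tag{3.4}$$

*Proof.* Let $\bar z$ have entries $K^{-1/2}$ on the range of $\sigma$ and $0$ elsewhere. By the choice of $G$,

$$\phi_{\sigma(i)}(\xi,\bar z)\le-\gamma\xi-g,\qquad0\le\xi\le1.\tag{3.5}$$

The other $\phi_j$ never exceed $\phi_0$ on $U$. So the control equal to $(1,\bar z)$ on $[0,2)$ and to $0$ afterwards has cost $-\gamma=\min_U\phi_0$. Its norm is $2$, which gives **(H4)**.

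If $J^h(u)\le0$, then $D:=D(u)\le\gamma\xi(u)\le\gamma$. Let $\bar u$ be obtained from $u$ by replacing its $z$-component with $\bar z$ on $[0,2)$. Two nonnegative vectors of the unit ball are at distance at most $\sqrt2$, so $\|\bar u-u\|^2\le4$.

The direction $v:=(D/g)(\bar u-u)$ is admissible and does not change $\xi$. The $\phi_j$ are affine in $z$, so (3.1) and (3.5) give $\Delta_u(v)=-D$. Since $g^2\ge4\rho\gamma$, we conclude that

$$\theta_\rho(u)\le-D+2\rho D^2/g^2\le-D/2.\qquad\square$$

The next result describes what a request can reveal.

**Proposition 3.3.** *Let $u\in\mathcal U^h$ and $(\xi,z)=Lu$.*

*(i) If $p\ge\lfloor\xi/s\rfloor$, a linearization at $u$ has the same answer in $\Pi_\sigma$ and in $\Pi_{\sigma,p}$.*

*(ii) Let $p<K$, and suppose that*

$$Gz_{\sigma(p+1)}<\psi(s).\tag{3.6}$$

*Then the costs of $\Pi_\sigma$ and $\Pi_{\sigma,p+1}$ coincide near $u$ in $\mathcal U^h$, and*

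$$D(u)\ge\kappa\big(\xi-(p+2)s\big).\tag{3.7}$$

*(iii) Suppose, in addition to the assumptions of (ii), that $\nu=\ell=1$ and that $u'\in\mathcal U^h$ satisfies $\xi(u')<(p+1)s$. Then*

$$E(u',u):=J^h(u)-J^h(u')-\Delta_{u'}(u-u')\ge\kappa\big(\xi-(p+2)s\big).\tag{3.8}$$

*Proof.* (i) The first control component is nonnegative, so the first component of every $y_u^n$ is at most $\xi$. For $i>p$ we have $is>\xi$, and the term $\psi(\cdot-is)$ vanishes near all these values. By (3.2), the two functions $f$ coincide near every $y_u^n$.

(ii) Let $i>p+1$. If $\xi<is$, the function $\phi_{\sigma(i)}$ is the same near $Lu$ in both problems. If $\xi\ge is$, the superadditivity of $\psi$ on $[0,\infty)$ and (3.6) give

$$\psi(\xi-(p+1)s)-Gz_{\sigma(p+1)}>\psi(\xi-is).$$

In that case $\phi_{\sigma(i)}<\phi_{\sigma(p+1)}$ near $Lu$ in both problems. This proves the first claim. Next, with $t:=\xi-(p+1)s$, condition (3.6) and convexity yield

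$$D(u)\ge\psi(t)-\psi(s)\ge\kappa(t-s),$$

which is (3.7).

(iii) Since $E(u',u)\ge0$, we may assume $t>s$. Let $j$ attain the maximum in the expression (3.1) for $\Delta_{u'}(u-u')$.

If $j=\sigma(i)$ with $is\le\xi(u')$, then $\phi_j$ is quadratic between $Lu'$ and $Lu$. Its linearization error gives

$$E(u',u)\ge\tfrac14(\xi-\xi(u'))^2\ge\psi(t)\ge\kappa(t-s).$$

For any other $j$, the linearization of $\phi_j$ at $Lu'$ has value at most $-\gamma\xi$ at $Lu$. Then $E(u',u)\ge D(u)$, and (3.7) applies. □

## 4. Rates of Descent Schemes

### 4.1. Lower Bound

**Theorem 4.1.** *Let $\alpha\in(0,1)$, $\rho>0$, $\nu\in(0,1]$ and $Q,d\in\mathbb N$. Consider a method that makes at most $Q$ requests. Suppose that its iterates satisfy **(D1)** on every problem of $\mathcal P_\nu$, or that $\nu=1$ and they satisfy **(D2)** on every such problem. Then there is a problem in $\mathcal P_\nu$ on which, with probability at least $9/10$,*

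$$e(\hat u)\ge\frac{\alpha}{384\,(Q+1)^\nu}.\tag{4.1}$$

*Proof.* Take $\ell=s$ in the case **(D1)**, and $\ell=\rho=1$ in the case **(D2)**. Set

$$K:=8(Q+1),\qquad\delta:=\psi(s)/G,\qquad M:=K+\lceil10(Q+1)d/\delta^2\rceil.$$

Choose $\sigma$ uniformly, independently of the random seed of the method, and run the method on $\Pi_\sigma$.

We keep a counter $p$, initially $0$. A search replaces it by $\min\{K,p+1\}$. A linearization at $u$ replaces it by

$$\min\big\{K,\max\{p+1,\lfloor\xi(u)/s\rfloor\}\big\}.$$

To a linearization at $u$ we associate the subspace $W=\operatorname{span}\{u\}$. We regard the output as one last request, with $W=\operatorname{span}\{\hat u\}$. A request made when the counter is $p$ is called *good* if $p=K$, or if (3.6) holds at every point of $W\cap\mathcal U^h$.

*All the requests are good with high probability.* By Proposition 3.3 (i)–(ii), the answer to a good request is that of $\Pi_{\sigma,p'}$, where $p'$ is the updated counter. Consider the event that the requests made so far are good and have brought the counter to a given $p<K$. By induction, this event and the next subspace $W$ are determined by the seed and $\sigma(1),\dots,\sigma(p)$. Conditionally on them, $\sigma(p+1)$ is uniform over $M-p$ indices.

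Let $Z$ be the orthogonal projector onto the image of $W$ under the linear map $u\mapsto z(u)$. For $u\in W\cap\mathcal U^h$ we have $|z(u)|\le1$, hence $z_j(u)\le Z_{jj}^{1/2}$. Since $\operatorname{tr}Z\le d$, at most $d/\delta^2$ indices satisfy $Z_{jj}\ge\delta^2$. The next request therefore fails to be good with conditional probability at most

$$\frac{d}{\delta^2(M-K)}\le\frac1{10(Q+1)}.$$

So all the requests, including the output, are good with probability at least $9/10$. By averaging, the same holds for some fixed $\sigma$. From now on we consider a run in which they are all good.

*The counter grows slowly.* A search increases it by at most $1$. In the case **(D1)**, inequality (3.7) shows that the linearization at $u_k$ increases it by at most $2+D(u_k)/(\kappa s)$. By (3.4), the last iterate has violation at most $\gamma$, and every other one satisfies

$$D(u_k)\le\tfrac2\alpha\big(J^h(u_k)-J^h(u_{k+1})\big).$$

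The total decrease of the cost is at most $\gamma$. Hence $\sum_kD(u_k)\le3\gamma/\alpha$.

In the case **(D2)**, the first linearization increases the counter by $1$. After the linearization at $u_k$, the counter always satisfies $\xi(u_k)<(p+1)s$. So, by (3.8), the linearization at $u_{k+1}$ increases it by at most $2+E(u_k,u_{k+1})/(\kappa s)$. Monotonicity and **(D2)** give

$$E(u_k,u_{k+1})\le-\Delta_{u_k}(u_{k+1}-u_k)\le\tfrac1\alpha\big(J^h(u_k)-J^h(u_{k+1})\big),$$

and these terms sum to at most $\gamma/\alpha$.

In both cases, the counter just before the output satisfies

$$p+2\le2(Q+1)+\frac{3\gamma}{\alpha\kappa s}=\frac K2.$$

Finally, we apply (3.7) to $\hat u$. With $\xi=\xi(\hat u)$, and since $\kappa\ge\gamma$,

$$J^h(\hat u)\ge-\gamma\xi+\kappa\max\{0,\xi-\tfrac12\}\ge-\gamma/2.$$

Thus $e(\hat u)\ge\gamma/2=\alpha/(48K^\nu)$, which implies (4.1). □

**Remark 4.1.** The bound (4.1) does not depend on $\rho$, $d$ or $h$. For fixed $\nu$, the dimension and the horizon of the test problem can be taken polynomially bounded in $Q$, $d$ and $\rho$. For $\nu=1$, the Lipschitz constant of $f$ is at most $3+\sqrt\rho$ in the case **(D1)**, and it is $O(\sqrt Q)$ in the case **(D2)**.

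### 4.2. Convergence Results

The estimates of this subsection use standard arguments (see [4], [5]). We include them in order to compare all the rates on the same class of problems.

**Algorithm 4.1.** (Unit-Step Algorithm)

**Step 1:** *Given $\alpha\in(0,1)$ and $P\in\mathbb N$, set $\rho=P^{1-\nu}/(1-\alpha)$, $u_1=0$ and $k=1$.*

**Step 2:** *Linearize at $u_k$ and compute $\eta_k=\eta_\rho(u_k)$.*

**Step 3:** *If $J^h(u_k+\eta_k)>J^h(u_k)+\alpha\Delta_{u_k}(\eta_k)$, return $u_k$.*

**Step 4:** *Set $u_{k+1}=u_k+\eta_k$. If $k=P$, return $u_{k+1}$. Otherwise increase $k$ by one and go to Step 2.*

**Theorem 4.2.** *On every problem of $\mathcal P_\nu$, Algorithm 4.1 makes at most $2P$ requests, satisfies **(D1)** and **(D2)**, and returns a control with*

$$e(\hat u)\le\frac4{\alpha(1-\alpha)P^\nu}.$$

*Proof.* Step 3 takes one search and enforces **(D2)**. By (2.2), it also enforces **(D1)**. Put $\theta_k=\theta_\rho(u_k)$. The subproblem is strongly convex and $\Delta_{u_k}(u^*-u_k)\le-e(u_k)$, so

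$$e(u_k)\le|\theta_k|+\tfrac\rho2\big(\|u^*-u_k\|^2-\|u^*-u_k-\eta_k\|^2\big).\tag{4.2}$$

By **(D1)** and **(H4)**, the sum of the $|\theta_k|$ over the accepted steps is at most $1/\alpha$. If $P$ steps are accepted, summing (4.2) gives $Pe(\hat u)\le1/\alpha+2\rho$, and the claim follows.

Suppose that step $k$ is rejected. Summing (4.2) over the previous steps gives $\|u^*-u_k\|^2\le4+2/\alpha$. By (2.1) and (2.2),

$$(1-\alpha)\rho\|\eta_k\|^2\le(1-\alpha)|\Delta_{u_k}(\eta_k)|<\|\eta_k\|^{1+\nu}.$$

This is impossible for $\nu=1$. For $\nu<1$ it implies $\|\eta_k\|<1/P$ and $|\theta_k|\le P^{-1-\nu}/(1-\alpha)$. Then (4.2) yields

$$e(u_k)\le|\theta_k|+\rho\|\eta_k\|\,\|u^*-u_k\|\le\frac{1+\sqrt{4+2/\alpha}}{(1-\alpha)P^\nu}\le\frac4{\alpha(1-\alpha)P^\nu}.\qquad\square$$

Theorems 4.1 and 4.2 determine the optimal order.

**Corollary 4.1.** *Fix $\alpha\in(0,1)$. Among the methods that make at most $Q$ requests and satisfy **(D1)** for some $\rho$, which may depend on $Q$, the best error that can be guaranteed on $\mathcal P_\nu$ is $\Theta(Q^{-\nu})$. Among those that satisfy **(D2)**, the best error on $\mathcal P_1$ is $\Theta(Q^{-1})$. The same holds for the expected error of randomized methods.*

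**Remark 4.2** (Rate Without Descent)**.** If the tests are dropped, $Q$ linearizations give error at most $17\,Q^{-(1+3\nu)/2}$ on $\mathcal P_\nu$. We recall the known argument. Let $\varepsilon=Q^{-3/2}$, $\rho=2\varepsilon^{\nu-1}$, $\beta_k=2/(k+1)$ and $\bar u_0=v_0=0$, and define

$$\begin{aligned}u_k&=(1-\beta_k)\bar u_{k-1}+\beta_kv_{k-1},\\ v_k&=\operatorname*{arg\,min}_{v\in\mathcal U^h}\Big\{\Delta_{u_k}(v-u_k)+\tfrac{\rho\beta_k}2\|v-v_{k-1}\|^2\Big\},\\ \bar u_k&=(1-\beta_k)\bar u_{k-1}+\beta_kv_k.\end{aligned}$$

From (2.1), the inequality $t^{1+\nu}\le\frac\rho2t^2+\varepsilon^{1+\nu}$ and the strong convexity of the subproblem, we get

$$e(\bar u_k)\le(1-\beta_k)e(\bar u_{k-1})+\tfrac{\rho\beta_k^2}2\big(\|u^*-v_{k-1}\|^2-\|u^*-v_k\|^2\big)+\varepsilon^{1+\nu}.$$

Dividing by $\beta_k^2$ and summing gives $e(\bar u_Q)\le8\rho/Q^2+Q\varepsilon^{1+\nu}$, which is the stated bound. For $\nu=1$, either descent test thus squares the order of the number of requests needed for a given accuracy.

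**Remark 4.3.** Theorem 4.1 does not cover plain monotonicity ($\alpha=0$), and we do not claim that its dependence on $\alpha$ is optimal. It also excludes methods that linearize at extrapolated or provisionally accepted points, such as the watchdog technique [15], and second order corrections [16], which use all the values $f(y_u^n)$ at a trial control.

## 5. An Example with Three States

We return to the choice of $\rho$ in [1]. Consider any sequence with $u_1=0$ and

$$u_{k+1}=u_k+\lambda_k\eta_k,\qquad0\le\lambda_k\le1,\qquad J^h(u_{k+1})\le J^h(u_k)+\alpha\lambda_k\theta_k,\tag{5.1}$$

where $\theta_k$ and $\eta_k$ are the minimum and the minimizer of $\Delta_{u_k}(v)+\frac12\langle H_kv,v\rangle$ over $\mathcal U^h_{u_k}$.

We only require $H_k$ to be positive definite and not to couple different components of the control. This includes $H_k=\rho_kI$ for every $\rho_k>0$. The parameters $H_k$ and $\lambda_k$ may be chosen with complete knowledge of the problem. The following result is a global, quantitative form of the effect found by Maratos [10].

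**Theorem 5.1.** *There are a system with three states, a fixed horizon and $U=[0,1]^2$, and a function $f_0$, with the following property. Let $\alpha\in(0,1)$, $Q\in\mathbb N$, $1/h\in\mathbb N$ and $\gamma=\alpha/(16Q)$. The problem with $f(y)=f_0(y)-\gamma y_1$ belongs to $\mathcal P_1$, and every sequence (5.1) satisfies*

$$e(u_{Q+1})\ge\frac\alpha{32\,Q}.$$

*Proof.* Take $\psi$ from (3.3) with $\nu=\ell=1$. We apply Proposition 3.1, with $\Gamma=2$, to

$$\phi_0(\xi,z)=-\gamma\xi,\qquad\phi_1(\xi,z)=-\gamma\xi+\psi(\xi)-z.$$

By (3.2), $\gamma$ enters $f$ only through the term $-\gamma y_1$. Writing $Lu=(\xi,z)$, we have

$$J^h(u)=-\gamma\xi+\max\{0,\tfrac14\xi^2-z\}.$$

The control equal to $(1,1)$ on $[0,2)$ and to $0$ afterwards is optimal. So $V^h=-\gamma$ and **(H4)** holds.

Let $Lu_k=(\xi_k,z_k)$ and $L\eta_k=(\xi_k',z_k')$, and put

$$c_k:=\tfrac14\xi_k^2-z_k,\qquad\hat c_k:=c_k+\tfrac12\xi_k\xi_k'-z_k'.$$

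We claim that $c_k\ge0$ and $\hat c_k\ge0$ for all $k$. Clearly $c_1=0$. Suppose that $c_k\ge0$ and $\hat c_k<0$. Then, near $\eta_k$, only $\phi_0$ is active in the subproblem. Hence $\eta_k$ is a local, and so global, minimizer of $-\gamma(Lv)_1+\frac12\langle H_kv,v\rangle$ over $\mathcal U^h_{u_k}$.

This last problem separates into the two control components. The second component of its solution is zero, so $z_k'=0$, and comparison with $v=0$ gives $\xi_k'\ge0$. It follows that $\hat c_k\ge c_k\ge0$, a contradiction. Therefore $\hat c_k\ge0$, and

$$c_{k+1}=(1-\lambda_k)c_k+\lambda_k\hat c_k+\tfrac14(\xi_{k+1}-\xi_k)^2\ge0,$$

which proves the claim.

The claim gives $\Delta_{u_k}(\eta_k)=-\gamma\xi_k'+\hat c_k-c_k$, and consequently

$$J^h(u_{k+1})-J^h(u_k)=\lambda_k\Delta_{u_k}(\eta_k)+\tfrac14(\xi_{k+1}-\xi_k)^2.$$

The left hand side is nonpositive. By (2.2) and (5.1),

$$\tfrac14(\xi_{k+1}-\xi_k)^2\le2\lambda_k|\theta_k|\le\tfrac2\alpha\big(J^h(u_k)-J^h(u_{k+1})\big).$$

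Summing and using the Cauchy–Schwarz inequality, we obtain

$$\xi_{Q+1}^2\le-\frac{8Q}\alpha J^h(u_{Q+1})\le\frac{8Q\gamma}\alpha\,\xi_{Q+1}=\tfrac12\xi_{Q+1}.$$

Hence $\xi_{Q+1}\le\frac12$, and $e(u_{Q+1})\ge\gamma(1-\xi_{Q+1})\ge\gamma/2$. □

For $\nu=1$, Algorithm 4.1 accepts every step and is an instance of (5.1) with constant $\rho$. So, on $\mathcal P_1$ and for fixed $\alpha$, varying $\rho$ can improve the worst-case error of the method of [1] by at most a constant factor over this constant choice.
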